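# Lagrange Dual Programs with Few Random Constraints in Place of a Box on the Multipliers

Claude

*Autonomous unpublished manuscript*

## Abstract

Blair and Jeroslow expressed the value of a Lagrange dual with $m$ linear constraints on the multipliers through a perturbation function of $m$ arguments. A separate bound on each of $k$ multipliers (a box) uses $k$ constraints. We ask how few can take their place, if their number may not depend on $k$. The new constraints are drawn at random, without reference to the program. For each convex program in $n$ variables, the dual value must lie, with probability at least $1-\delta$, between the values for the box and for the box enlarged by the factor $1+\epsilon$.

Let $n\ge2$, $\delta<1/100$, $H=\log n+1/\delta$ and $\epsilon\le\sqrt H$. We prove that at least $\frac{n}{2H}\exp((H-9\sqrt H)/\epsilon)$ constraints are needed, even for linear programs, and even if primal constraints may be listed more than once. With such repetitions, $O(nH)\exp((H+O(\sqrt H))/\epsilon)$ suffice, so that for fixed $\epsilon$ and $\delta$ the least number is $n^{1+1/\epsilon+o(1)}$. Without repetitions, the logarithm of the least number is of order $H/\epsilon$, provided that $e^{-H}\le\epsilon\le1$.

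Key Words:

1) Lagrange multipliers

2) Perturbation functions

3) Lower bounds

---

Fix a convex set $S\subseteq R^n$ and convex functions $f,g_1,\dots,g_k:S\to R$ such that the following program has a feasible point:

$$\text{minimize } f(x)\quad\text{subject to } g_i(x)\le0\ \ (1\le i\le k),\quad x\in S. \tag{P}$$

For a nonempty polytope $Q\subseteq R^k_+$ of multipliers, put

$$v(Q)=\sup_{\lambda\in Q}\,\inf_{x\in S}\{f(x)+\lambda g(x)\},\qquad V(u)=\max_{\lambda\in Q}\lambda u .$$

The function $V$ is nondecreasing, so Theorem 1 of Blair and Jeroslow [2] can be written

$$v(Q)=\inf_{x\in S}\{f(x)+V(g(x))\}. \tag{1}$$

Three restrictions on $\lambda\ge0$ are singled out in [2]:

(a) one bound on a positively weighted sum of the $\lambda_i$;

(b) a bound on each $\lambda_i$;

(c) a system $A\lambda\le b$ with $m$ rows.

In case (c), a perturbation function of $m$ arguments determines $v(Q)$ [2, Theorems 2 and 3]. Case (a) thus needs a function of one argument, and two of its values already give bounds. Case (b) needs $k$ arguments. We study how far this number can be reduced by exchanging (b) for a system (c) with few rows.

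Let $B=[0,1]^k$; other common bounds are obtained by scaling $f$. Call a random polytope $Q$ an *$(n,\epsilon,\delta)$-substitute* for $B$ if each program (P) in $n$ variables satisfies

$$v(B)\le v(Q)\le v((1+\epsilon)B) \tag{2}$$

with probability at least $1-\delta$. Let $m^\circ=m^\circ(n,\epsilon,\delta)$ be the least $m$ such that, for every $k$, there is a substitute of the form (c) with $m$ rows.

Listing a constraint several times does not change (P). We may therefore impose the $m$ rows on the multipliers of a longer list, and obtain $Q$ by adding the multipliers of the copies of each constraint. The perturbation function still has $m$ arguments. Let $m^*\le m^\circ$ be the least number of rows when such repetitions are allowed.

Throughout, $n\ge2$, $0<\delta<1/100$, $\epsilon>0$, and

$$H=\log n+1/\delta .$$

Logarithms are natural, $\|\cdot\|$ is the $\ell_1$ norm, and $K,K_1,K_2$ are absolute constants. Our main result is that, for $\epsilon\le\sqrt H$,

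$$\frac n{2H}\exp\frac{H-9\sqrt H}{\epsilon}\ \le\ m^*\ \le\ KnH\exp\frac{H+K\sqrt H}{\epsilon}. \tag{3}$$

For fixed $\delta$, a factor of 2 in the size of the box thus costs $n^{2+o(1)}$ rows, and a factor of $1.1$ costs $n^{11+o(1)}$.

The closest earlier work concerns linear sketches of the $\ell_1$ norm. Munteanu, Omlor and Woodruff [8] reduce $\ell_1$ regression, with $n$ unknowns and $k$ residuals, to $n^{1+c}(\log k)^{O(1)}$ rows with dilation $1+1/c$ for $0<c\le1$, and to $(n\log k/\epsilon)^{O(1/\epsilon)}$ rows with factor $1+\epsilon$. The exponent $1+1/\epsilon$ therefore appears there as an upper bound, while the lower bound they note is linear in $n$. Li, Woodruff and Yasuda [7] use heavy-tailed test matrices to prove distortion $\Omega(\log n/\log m)$ for the entrywise norm of an $n\times n$ matrix, which gives nothing once $m\ge n$. Exponential bounds for embedding a whole subspace are in [7, 11], and random aggregation of constraints is studied in [5, 10]. These models differ from ours. We know of no earlier lower bound in any of them with the exponent $1+1/\epsilon$.

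We treat the lower bound first, and then give constructions with and without repetitions.

## Section 1: $Q$ is any polytope with $m$ rows

We use only one property of $Q$: each vertex has at most $m$ nonzero components. This holds with or without repetitions, since a vertex is the image of a basic feasible solution of a system with $m$ rows.

We also use only one kind of program. Given $a^0,\dots,a^{n-1}\in R^k_+$, take

$$S=\Big\{x\ge0 \Bigm| \sum x_j\le1\Big\},\qquad g(x)=\sum x_ja^j,\qquad f(x)=-c\sum x_j .$$

The infimum of the Lagrangean is $\min\{0,\min_j\lambda a^j-c\}$. For $c>(1+\epsilon)\min_j\|a^j\|$, condition (2) becomes

$$\min_j\|a^j\|\le\max_{\lambda\in Q}\min_j\lambda a^j\le(1+\epsilon)\min_j\|a^j\|. \tag{4}$$

When all $a^j$ equal $a$, this reads $\|a\|\le V(a)\le(1+\epsilon)\|a\|$. A fixed $Q$ satisfying this for the unit vectors and for their sum has $m\ge k/(1+\epsilon)$, which is why $Q$ must be random.

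For $0<\rho<1/2$, a *test vector* is a random $y\in R^k_+$ with independent components and

$$\Pr\{y_i>t\}=\rho/\max\{1,t\}\qquad(t\ge0).$$

Thus $y_i$ is zero with probability $1-\rho$, and has density $\rho/t^2$ on $t\ge1$. Put $\rho'=\rho/(1-\rho)$. Call random vectors $w^1,\dots,w^h\in R^k_+$ *admissible* if their $hk$ components are independent and

$$\Pr\{w^j_i>t\}\le\rho'/\max\{1,t\}\qquad(t\ge0). \tag{5}$$

Write $\bar w$ for their average. For fixed $Q$, let $\pi_h(Q)$ be the largest value of $\Pr\{V(\bar w)>1+\epsilon\}$ over admissible vectors. Since $V$ is nondecreasing, it is attained when equality holds in (5).

**Lemma 1:** Let $m=m^*(n,\epsilon_0,\delta_0)$, $\epsilon>\epsilon_0$ and $\delta>\delta_0$. There are $k\ge2$, $\rho$, and a random polytope $Q\subseteq R^k_+$ whose vertices have at most $m$ nonzero components, such that:

(i) If $y^0,\dots,y^{n-1}$ are test vectors, independent of each other and of $Q$, then with probability at least $1-\delta$ they have disjoint supports and some $\lambda\in Q$ has $\lambda y^j\ge1$ for all $j$.

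(ii) $\mathbb E\,\pi_h(Q)\le\delta$ for each $h=1,\dots,n$.

**Proof:** Take $k=N^3$ and $\rho=N^{-2}$, with $N\to\infty$. The supports overlap with probability at most $n^2k\rho^2=n^2/N$.

A test vector has a component above $N\log N$ with probability at most $1/\log N$. The sum of its other components has mean $N\log(N\log N)$ and variance at most $N^2\log N$. Hence $\|y\|/(N\log N)\to1$ in probability. The same holds with $\rho'$ in place of $\rho$, and so for $\bar w$ when (5) is an equality.

Choose $0<\zeta<1$ with $(1+\epsilon_0)(1+\zeta)/(1-\zeta)\le1+\epsilon$. Let $Q$ be an $(n,\epsilon_0,\delta_0)$-substitute divided by $(1-\zeta)N\log N$. For large $N$, the left inequality of (4) with $a^j=y^j$ gives (i). The right inequality with all $a^j=\bar w$ gives (ii).

Q.E.D.

We spend the first test vector on cutting $Q$ down. With $Q$ as in Lemma 1, define

$$F=\{\lambda\in Q\mid\lambda y^0\ge1\},\qquad s_i=\max\{\lambda_i\mid\lambda\in F\},$$

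where $s_i=0$ if $F$ is empty. Let $\mathcal A$ be the event that $V(y^0)\le1+\epsilon$ and $s_iy^0_i\le\epsilon$ for all $i$.

**Lemma 2:** $\Pr(\mathcal A)\ge1-4\delta$, and

$$\mathbb E\Big[1_{\mathcal A}\sum_i\rho\min\Big\{1,\frac{s_i}{3\epsilon}\Big\}\Big]\le\delta. \tag{6}$$

**Proof:** If $\mathcal A$ fails, there are $\lambda\in Q$ and $i$ with $\lambda y^0+\lambda_iy^0_i>1+\epsilon$. Take independent fair signs $\chi_l$, and put $w_l=(1+\chi_l)y^0_l$. With probability at least $1/4$ we have $\chi_i=1$ and $\sum_{l\ne i}\chi_l\lambda_ly^0_l\ge0$, and then $V(w)>1+\epsilon$. But $w$ is independent of $Q$, and it is admissible because $\Pr\{w_l>t\}=\rho/\max\{2,t\}$. The first claim follows from Lemma 1(ii).

For $u\ge0$, let $u^{(l)}$ be $u$ with its $l$th component set to zero. Call $i$ *critical* for $u$ if

$$V(u^{(i)})\le1+\epsilon<V(u^{(l)})\quad\text{for all } l\ne i.$$

At most one index is critical, and if there is one then $V(u)>1+\epsilon$. Therefore

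$$\sum_i\Pr\{i\text{ is critical for }y^0\}\le\delta .$$

Fix $i$, and obtain $u$ from $y^0$ by drawing its $i$th component afresh. The pairs $(Q,u)$ and $(Q,y^0)$ have the same law. Suppose that $\mathcal A$ holds and $s_iu_i>3\epsilon$. Then $V(u^{(i)})\le V(y^0)\le1+\epsilon$. Choosing $\lambda\in F$ with $\lambda_i=s_i$, we also have, for $l\ne i$,

$$\lambda u^{(l)}=\lambda y^0-\lambda_iy^0_i-\lambda_ly^0_l+s_iu_i>1-\epsilon-\epsilon+3\epsilon .$$

So $i$ is critical for $u$. Given $Q$ and $y^0$, the event $s_iu_i>3\epsilon$ has probability $\rho\min\{1,s_i/(3\epsilon)\}$. Summing over $i$ gives (6).

Q.E.D.

The two terms of $H$ come from the next lemma. Many small summands produce $\log n$, and one large summand produces $1/\delta$.

**Lemma 3:** Let $X_l\ge0$ be finitely many independent random variables with $\Pr\{X_l>u\}\ge c_l/(u+\alpha)$ for all $u\ge0$, where $\alpha>0$, $c_l\ge0$ and $\sum c_l\ge1$. Then for $t\ge0$ and $q\ge2$,

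$$\Pr\Big\{\sum X_l>\log(1/\alpha)+t-q-1\Big\}\ge\frac{1-2q^{-2}}{t+\alpha+1}.$$

**Proof:** Decreasing the variables in distribution, we may assume equality in both hypotheses. The sum $\Sigma=\sum\min\{X_l,1\}$ then has mean $\int_0^1du/(u+\alpha)\ge\log(1/\alpha)$ and variance at most $\int_0^12u\,du/(u+\alpha)\le2$. So $\Sigma\ge\log(1/\alpha)-q$ with probability at least $1-2q^{-2}$.

Some $X_l$ exceeds $t$ with probability at least $1-e^{-1/(t+\alpha)}\ge1/(t+\alpha+1)$, and then $\sum X_l>\Sigma+t-1$. Increasing events in independent variables are nonnegatively correlated (Harris's inequality [3, Theorem 2.15]), so we may multiply the two probabilities.

Q.E.D.

**Theorem 1:** If $\epsilon\le\sqrt H$, then

$$m^*(n,\epsilon,\delta)\ge\frac n{2H}\exp\frac{H-9\sqrt H}\epsilon .$$

This remains true if (2) is required only of linear programs.

**Proof:** Put

$$\Lambda=\max\{1,\log(2\epsilon m\sqrt H/n)\}.$$

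We show that the conclusions of Lemma 1 imply

$$\epsilon\Lambda\ge H-9\sqrt H. \tag{7}$$

Letting the parameters of Lemma 1 decrease to the given ones then proves (7) for $m=m^*(n,\epsilon,\delta)$. Since $H>100$, the right side exceeds $\sqrt H\ge\epsilon$. Thus $\Lambda>1$, and the theorem follows from $2\epsilon\sqrt H\le2H$.

To prove (7), we select test vectors with no large components, and then enlarge a few components at random. The results will be admissible, but unless $\Lambda$ is large, the multiplier of Lemma 1(i) will gain too much on them. Set

$$q=\delta^{-1/2}>10,\qquad\eta=H^{-1/2},\qquad h=\lfloor n/2\rfloor,\qquad\tau=3\epsilon/q,\qquad\gamma=\tau e^{-\Lambda}.$$

As $h\ge n/3$, we have

$$2m\gamma\le3n\eta/q\le\eta h. \tag{8}$$

*Selection.* For $1\le j\le n-1$, call $y^j$ *tame* if $s_iy^j_i\le\tau$ for all $i$. By (6),

$$\Pr\{\mathcal A\text{ holds and }y^j\text{ is not tame}\}\le\mathbb E\Big[1_{\mathcal A}\sum_i\rho\min\{1,s_i/\tau\}\Big]\le q\delta=1/q .$$

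If fewer than $h$ vectors are tame, at least $n/2$ are not. By Markov's inequality, this occurs together with $\mathcal A$ with probability at most $2/q$. Let $\mathcal G$ be the event that at least $h$ vectors are tame and the event of Lemma 1(i) occurs. Then

$$\Pr(\mathcal G)\ge1-5\delta-2/q. \tag{9}$$

Whenever at least $h$ vectors are tame, let $J$ consist of the first $h$ tame indices.

*Enlargement.* Independently for each pair $(i,j)$ with $j\in J$ and $s_iy^j_i\ge\gamma$, do the following. With probability $s_iy^j_i/(\tau\Lambda)\le1$, replace $y^j_i$ by $\tau/(s_iU)$, where $U$ is a fresh uniform variable on $(0,1)$. Call the resulting vectors $w^j$. Note that $w^j\ge y^j$.

Condition on $Q$, $y^0$ and the set of tame indices. We claim that the $w^j$ are then admissible. Their components are independent, because each $y^j_i$ is conditioned only on the event $s_iy^j_i\le\tau$. This event has probability at least $1-\rho$.

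If $s_i=0$, the component is unchanged, and if $s_i>\tau$, it is zero. Otherwise put $t_0=\tau/s_i\ge1$. A replacement occurs with probability at most

$$\int_{t_0e^{-\Lambda}}^{t_0}\frac t{t_0\Lambda}\cdot\frac{\rho'}{t^2}\,dt=\frac{\rho'}{t_0}.$$

For $t\ge t_0$, it follows that $\Pr\{w^j_i>t\}\le(\rho'/t_0)(t_0/t)$. For $t<t_0$,

$$\Pr\{w^j_i>t\}\le\rho'\Big(\frac1{\max\{1,t\}}-\frac1{t_0}\Big)+\frac{\rho'}{t_0}.$$

This proves (5), and hence the claim.

By Lemma 1(ii), the probability that $\mathcal G$ holds and $V(\bar w)>1+\epsilon$ is at most $\delta$. By (9), we can therefore fix an outcome $(Q,y^0,\dots,y^{n-1})$ in $\mathcal G$ for which

$$\Pr\{V(\bar w)>1+\epsilon\}\le\frac1{q^2-2q-5}. \tag{10}$$

From now on only the replacements are random. Fix $\lambda$ as in Lemma 1(i), and note that $\lambda\in F$.

*The gain.* Each vertex of $F$ is a vertex of $Q$ or lies on an edge of $Q$, so it has at most $2m$ nonzero components. Hence

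$$\sum_{s_i>0}\lambda_i/s_i\le2m .$$

The $y^j$ have disjoint supports. So the pairs with $s_iy^j_i<\gamma$ contribute at most $2m\gamma$ to $\sum_{j\in J}\lambda y^j\ge h$. By (8), the remaining pairs satisfy

$$\sum\lambda_iy^j_i\ge(1-\eta)h. \tag{11}$$

For a remaining pair with $\lambda_i>0$, let $\Delta_{ij}=\lambda_i(w^j_i-y^j_i)$. If a replacement occurs, then $\Delta_{ij}\ge(\lambda_i\tau/s_i)(1/U-1)$. Since $\lambda_i\le s_i$, for $u\ge0$ we obtain

$$\Pr\{\Delta_{ij}>u\}\ge\frac{s_iy^j_i}{\tau\Lambda}\cdot\frac{\lambda_i\tau/s_i}{u+\lambda_i\tau/s_i}\ge\frac{\lambda_iy^j_i}{\Lambda(u+\tau)} .$$

Put

$$T=\frac{\epsilon\Lambda}{1-\eta},\qquad X_{ij}=\frac{T\Delta_{ij}}{h\epsilon},\qquad\alpha=\frac{3T}{qh}.$$

By (11), the $X_{ij}$ satisfy the hypotheses of Lemma 3, with $c_{ij}=\lambda_iy^j_i/((1-\eta)h)$. Moreover, $\sum X_{ij}>T$ implies $\lambda\bar w>1+\epsilon$.

We claim that $T\ge H-8\sqrt H$, and may assume $T\le H=q^2+\log n$. From $\log n\le2h$ and $h\ge n/3$ we get

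$$\alpha\le3q+1,\qquad\alpha\le H/n.$$

Apply Lemma 3 with $t=q^2-6q$. The probability it provides is at least $(1-2q^{-2})/(q^2-3q+2)$. This exceeds the right side of (10), because

$$(1-2q^{-2})(q^2-2q-5)\ge q^2-2q-7>q^2-3q+2 .$$

So the threshold in Lemma 3 must be less than $T$:

$$T>\log(n/H)+q^2-7q-1\ge H-7\sqrt H-1-\log H\ge H-8\sqrt H .$$

Multiplying by $1-\eta$ gives (7).

Q.E.D.

## Section 2: Constraints may be repeated

We first reduce the construction of a substitute to two statements about $V$. Write $u^+$ for the componentwise positive part of $u$.

**Lemma 4:** Let $Q$ be a random polytope with $V(u)=V(u^+)$ for all $u$. Suppose that:

(i) for each subspace $Y\subseteq R^k$ of dimension at most $n+1$, with probability at least $1-\delta_1$, all $y\in Y$ satisfy $V(y)\ge\sum y_i$;

(ii) for each $y\ge0$, with probability at least $1-\delta_2$, $V(y)\le(1+\epsilon)\|y\|$.

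Then $Q$ is an $(n,\epsilon,\delta_1+\delta_2)$-substitute.

**Proof:** By (1), $L=v(B)$ is the infimum of $f+\sum g_i^+$ on $S$. For the left inequality of (2), we may assume that $L$ is finite. Extend these $k+1$ functions by $+\infty$ outside $S$. The relative interiors of their domains meet, so the conjugate of their sum is the infimal convolution of their conjugates, with the infimum attained [9, Theorem 16.4].

At the origin, this says that the functions have affine minorants whose sum is the constant $L$. Thus there are affine functions $y_i(x)\le g_i(x)^+$ with $f(x)+\sum y_i(x)\ge L$ on $S$. The vectors $y(x)$ lie in a subspace of dimension at most $n+1$. On the event in (i),

$$f(x)+V(g(x))\ge f(x)+V(y(x))\ge L\quad\text{for all }x\in S,$$

and $v(Q)\ge L$ by (1).

For the right inequality, let $c>v((1+\epsilon)B)$. Some $x\in S$ has $f(x)+(1+\epsilon)\|g(x)^+\|\le c$. By (ii) and (1), $\Pr\{v(Q)\le c\}\ge1-\delta_2$. Now let $c$ decrease to $v((1+\epsilon)B)$.

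Q.E.D.

Our rows will have independent standard exponential coefficients $E_i$. For $y\ge0$ with $\|y\|=1$, the variable $\max_i y_i/E_i$ is the reciprocal of a standard exponential. This fact is used for sketching in [1, 12]. The proof of the next lemma conditions on an optimal basis, following Dyer, Frieze and McDiarmid [6].

**Lemma 5:** Let $Y\subseteq R^k$ be a subspace of dimension at most $d$, and let

$$\sigma=\max\Big\{\sum y_i\Bigm| y\in Y,\ y_i\le E_i\text{ for all }i\Big\}.$$

Then $\mathbb E\,e^{(1-\eta)\sigma}\le\eta^{-d}$ for $0<\eta<1$.

**Proof:** We may assume $\dim Y=d\ge1$. Write $y_i=a_iz$ with $z\in R^d$, where the $a_i$ span $R^d$. Replace the objective by $\sum\omega_iy_i$, where $\omega\in(0,1)^k$ is such that $c=\sum\omega_ia_i$ is not in the span of any $d-1$ of the $a_i$. Such $\omega$ can approach $(1,\dots,1)$, and the optimal value is lower semicontinuous in $\omega$. By Fatou's lemma, it suffices to treat the new objective.

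Call a set $I$ of $d$ indices a basis if $c$ is a positive combination of the $a_i$, $i\in I$; these vectors are then independent. Call it optimal if the solution $z$ of $a_iz=E_i$ $(i\in I)$ is feasible. Linear programming duality provides an optimal basis, and complementary slackness shows that the optimal $z$ is unique. Almost surely no $d+1$ constraints are tight at one point, so the optimal basis is unique too.

Let $C_I=\{z\mid a_iz>0\text{ for }i\in I\}$ and $\phi(z)=\sum_i(a_iz)^+$. Change variables from $(E_i)_{i\in I}$ to $z$. Each constraint outside $I$ holds with probability $e^{-(a_iz)^+}$. Therefore the optimal $z$ has density $\psi(z)e^{-\phi(z)}$, where

$$\psi(z)=\sum_{\text{bases }I}|\det(a_i)_{i\in I}|\,1_{C_I}(z).$$

The optimal value is at most $\phi(z)$. The functions $\phi$ and $\psi$ are positively homogeneous of degrees 1 and 0. So the required expectation is at most

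$$\int\psi e^{-\eta\phi}=\eta^{-d}\int\psi e^{-\phi}=\eta^{-d}.$$

Q.E.D.

This already measures how well case (a), where the two-value bounds of [2] apply, can stand in for case (b).

**Corollary 1:** For fixed $\delta$, the least factor $C=1+\epsilon$ attainable with one row, for all $k$, is of order $n$.

**Proof:** Use the row $\sum E_i\lambda_i\le c$, with $c=2(n+1)+2\log(2/\delta)$. Lemma 5, with $\eta=1/2$, gives $\Pr\{\sigma>c\}\le\delta/2$. Since $V(y)=c\max_i y_i^+/E_i$, Lemma 4 applies with $\delta_1=\delta_2=\delta/2$ and $C=2c/\delta$.

Conversely, take $k=n$ and apply (4) to the unit vectors $e_i$, both singly and together. With probability at least $1-3\delta$, at least $n/2$ indices have $V(e_i)\le C$, and some $\lambda\in Q$ has all $\lambda_i\ge1$. The sum of the components with these indices is at most $mC$ at every vertex. So $n/2\le mC$.

Q.E.D.

**Theorem 2:** For every $\epsilon>0$,

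$$m^*(n,\epsilon,\delta)\le KnH\exp\frac{H+K\sqrt H}\epsilon .$$

**Proof:** Put $d=n+1$ and $D=\lceil K_1nH\rceil$, with $K_1$ large. Let $m>e^6D$ and $\beta=m(\log(m/D)-6)$. List each constraint $m$ times, with multipliers $\mu_{li}$, and impose

$$\sum_iE_{li}\,\mu_{li}\le1/\beta\qquad(1\le l\le m),$$

where the $E_{li}$ are independent standard exponentials. Then

$$V(y)=\frac1\beta\sum_lZ_l(y),\qquad Z_l(y)=\max_i y_i^+/E_{li}.$$

We verify condition (i) of Lemma 4 first. Let $Y_1=\{y\in Y\mid\sum y_i=1\}$, and let $Z_{(j)}(y)$ be the $j$th largest of the $Z_l(y)$. We claim that, for $0<\eta<1$,

$$\Pr\{Z_{(j)}(y)<(1-3\eta)m/j-1\text{ for some }y\in Y_1\}\le\eta^{-d}e^{-j\eta^2}. \tag{12}$$

The number $t=(1-\eta)^3m/j-(1-\eta)$ is at least the threshold in (12), so we may assume $t>0$. Put $s=(1-\eta)/t$, so that $s/(1+s)=j/((1-\eta)^2m)$.

For a fixed nonempty set $I$ of rows, the variables $|I|\min_{l\in I}E_{li}$ are independent standard exponentials. If some $y\in Y_1$ has $Z_l(y)\le t$ for all $l\in I$, the corresponding $\sigma$ is at least $|I|/t$. By Lemma 5, this has probability at most $\eta^{-d}e^{-s|I|}$. The bound is trivially valid for empty $I$.

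Now, as in Clarkson and Shor [4], put each row in $I$ independently with probability $\eta$. On the event in (12), some $y\in Y_1$ has fewer than $j$ rows with $Z_l(y)>t$. The set $I$ misses them all with probability at least $(1-\eta)^j$. Using $1-e^{-s}\ge s/(1+s)$, we bound the probability in (12) by

$$(1-\eta)^{-j}\eta^{-d}(1-\eta+\eta e^{-s})^m\le\eta^{-d}\exp\Big(\frac{j\eta}{1-\eta}-\frac{j\eta}{(1-\eta)^2}\Big)\le\eta^{-d}e^{-j\eta^2}.$$

Apply (12) for each $j$ with $D\le j\le m$, taking $\eta=\frac13(D/j)^{1/4}$. Since $D\ge54d$ and $\log(1/\eta)\le3\sqrt{j/D}$, its right side is at most $e^{-\sqrt{Dj}/18}$. These bounds sum to $O(D^{-3})$, which is at most $\delta^2$ for large $K_1$. Outside the exceptional events, every $y\in Y_1$ satisfies

$$\sum_lZ_l(y)\ge\sum_{j=D}^m\Big(\frac mj-\frac{mD^{1/4}}{j^{5/4}}-1\Big)\ge m\big(\log(m/D)-5-1\big)=\beta .$$

By homogeneity and $V\ge0$, condition (i) holds with $\delta_1=\delta^2$.

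For condition (ii), let $y\ge0$ and $\|y\|=1$. Then

$$W=\frac1m\sum_lZ_l(y)=\sum_l\frac1{mG_l},$$

with $G_l$ independent standard exponentials. The largest term $u$ is the reciprocal of a standard exponential, so it has density at most $u^{-2}$. Given $u$, the other terms are independent copies of $1/(u^{-1}+mG)$, with $G$ standard exponential. Their sum has mean at most $\log(1+mu)+1$, and variance at most $m\int_0^\infty(u^{-1}+mx)^{-2}dx=u$.

For $t\ge2$, Chebyshev's inequality now gives

$$\Pr\{W>\log m+t+\sqrt t+\log t+2\}\le\frac1t+\frac1{t^2}+\int_1^t\frac{du}{u\,(t+\sqrt t-u)^2}.$$

The first two terms account for $u>t$ and $u\le1$. Splitting the integral at $t/2$ shows that the right side is $1/t+O(t^{-3/2})$. For $t=1/\delta+K_2/\sqrt\delta$ with $K_2$ large, this is at most $\delta_2=\delta-\delta^2$. So, with probability at least $1-\delta_2$,

$$V(y)\le\frac{\log m+1/\delta+O(\sqrt H)}{\log(m/D)-6}=1+\frac{H+O(\sqrt H)}{\log(m/D)-6}.$$

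This is at most $1+\epsilon$ once $m\ge e^6D\exp((H+O(\sqrt H))/\epsilon)$. Lemma 4 completes the proof.

Q.E.D.

Theorems 1 and 2 give (3), and with it the following.

**Corollary 2:** With the other two parameters held fixed:

(i) $m^*=n^{1+1/\epsilon+o(1)}$ as $n\to\infty$;

(ii) $\log m^*=(1+o(1))/(\epsilon\delta)$ as $\delta\to0$;

(iii) $\log m^*$ is of order $1/\epsilon$ as $\epsilon\to0$.

In particular, $n(\log n)^{O(1)}$ rows cannot give any constant factor.

## Section 3: Constraints are not repeated

The last construction puts constraints of type (a) on disjoint groups of the original multipliers. It adapts the sampling and hashing at many scales used in [7, 8].

**Theorem 3:** If $\epsilon\le1$, then $\log m^\circ(n,\epsilon,\delta)\le K(H+\log(1/\epsilon))/\epsilon$.

**Proof:** In this proof, put

$$\xi=\epsilon/9,\qquad T=\lceil1/\xi\rceil,\qquad R=\lceil(e^H/\xi)^{10}\rceil,\qquad\Lambda=T\log R .$$

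The rows are divided into pools. Pool 0 has $R^{T+2}$ rows, and pool $c$ has $R^{c+3}$ rows for $1\le c\le T$. The total is at most $R^{T+4}$, which is within the stated bound.

Independently, each index $i$ receives a pool, a weight $t_i$ and a row. With probability $1/(R\Lambda)$ it goes to pool 0, with $t_i=R/U$ for $U$ uniform on $(0,1)$. Otherwise $t_i=1$, and its pool is uniform on $\{1,\dots,T\}$. Its row is uniform within its pool. Each row imposes $\sum\lambda_i/t_i\le1$ on its indices, so

$$V(y)=\sum_{\text{rows}}\ \max_{i\text{ in the row}}t_iy_i^+ ,$$

where an empty row contributes zero. For $t>0$ and $1\le a\le b$,

$$\Pr\{\text{pool }0,\ t_i\ge t\}\le\frac1{\Lambda t},\qquad\mathbb E\big[t_i\,;\ \text{pool }0,\ R^a\le t_i\le R^b\big]=\frac{b-a}T. \tag{13}$$

*Lower estimate.* Let $Y$ have dimension $d$, with $1\le d\le n+1$. By Auerbach's lemma, it has a basis $v^1,\dots,v^d$ of unit vectors in which each $y\in Y$ has coordinates at most $\|y\|$ in absolute value. Put $p_i=\frac1d\sum_j|v^j_i|$. Then $\sum p_i=1$ and $|y_i|\le dp_i\|y\|$. Ignore indices with $p_i=0$, and write $p_i=R^{-r_i}$.

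Call $i$ *active* if it is in a pool $c\ge\max\{1,r_i-2\}$, or in pool 0 with $R^{r_i-T-1}\le t_i\le R^{r_i-1}$. Put $\lambda_i=t_i$ for active $i$, and $\lambda_i=0$ otherwise.

Let $a=\min\{T,(r_i-2)^+\}$. Pool 0 contributes $a/T$ to $\mathbb E\lambda_i$, by (13), and at least $T-a$ of the other pools make $i$ active. Hence

$$1-1/R\le\mathbb E\lambda_i\le2,\qquad\operatorname{Var}\lambda_i\le2/(Rp_i).$$

For the variance, note that $\lambda_i\le1/(Rp_i)$ when $r_i>2$, while otherwise $\lambda_i$ is almost surely the indicator of avoiding pool 0.

Let $\lambda'$ be an independent copy of $\lambda$, let $\chi_i$ be independent fair signs, and take suprema over $y\in Y$ with $\|y\|\le1$. The contraction principle [3, Theorem 11.6] says that applying 1-Lipschitz maps fixing zero to the coefficients of the signs cannot increase the expected supremum. Symmetrization therefore gives

$$\begin{aligned}
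\mathbb E\sup\sum_i(\mathbb E\lambda_i-\lambda_i)y_i^+
&\le\mathbb E\sup\sum_i\chi_i|\lambda_i-\lambda_i'|\,y_i\\
&\le\sum_j\mathbb E\Big|\sum_i(\lambda_i-\lambda'_i)v^j_i\Big|\le\frac{2d^2}{\sqrt R}.
\end{aligned}$$

At most $R^{c+2}$ indices can be active in pool $c\ge1$. By (13), the expected number active in pool 0 is at most $R^{T+1}$. So, given its pool and weight, an index shares its row with another active index with probability at most $1/R$. Setting $\lambda_i=0$ for all such indices produces a point of $Q$. It lowers $\lambda y^+$, uniformly in $y$, by an amount with mean at most $2d/R$. Altogether,

$$\mathbb E\sup\big(\|y^+\|-V(y)\big)\le\frac1R+\frac{2d^2}{\sqrt R}+\frac{2d}R\le\frac{\delta\xi}4 .$$

The supremum is nonnegative, so with probability at least $1-\delta/2$ it is at most $\xi/2$. If $\sum y_i>0$, then $\|y\|\le2\|y^+\|$. On this event, therefore,

$$V(y)\ge(1-\xi)\sum y_i\quad\text{for all }y\in Y. \tag{14}$$

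*Upper estimate.* Let $y\ge0$ with $\|y\|=1$. Ignore its zero components, and now write $y_i=R^{-r_i}$. Call a term $t_iy_i$ *small* if it is below $R^{-c-4}$ in a pool $c\ge1$, or below $R^{-T-3}$ in pool 0. Each row counts only one term, so small terms contribute at most $(T+1)/R\le\xi$ to $V(y)$. By (13), some term in pool 0 exceeds $\xi$ with probability at most $1/(\Lambda\xi)$.

Let $X_i=t_iy_i$ if this term is of neither kind, and $X_i=0$ otherwise. At most $(T+5-r_i)^+$ of the pools $c\ge1$ have $c\ge r_i-4$. With (13), this gives

$$\mathbb EX_i\le y_i\,\frac{(T+5-r_i)^++\min\{r_i,T+3\}}T\le(1+5\xi)y_i .$$

The part of $X_i$ from pool 0 has second moment at most $y_i\xi/\Lambda$. The other part has variance at most $y_i/R$: it equals $y_i$ whenever $i$ avoids pool 0 if $r_i\le5$, and it is at most $y_i<1/R$ if $r_i>5$. The two parts have nonpositive covariance.

By Chebyshev's inequality, $V(y)\le1+7\xi$ except with probability at most

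$$\frac2{\Lambda\xi}+\frac1{R\xi^2}\le\frac\delta2,$$

where we used $\Lambda\xi\ge\log R\ge10/\delta$. Finally, $(1+7\xi)/(1-\xi)\le1+\epsilon$. In view of (14), Lemma 4 applies to $Q/(1-\xi)$.

Q.E.D.

**Corollary 3:** If $e^{-H}\le\epsilon\le1$, then

$$\frac H{20\epsilon}\le\log m^\circ(n,\epsilon,\delta)\le\frac{2KH}\epsilon .$$

**Proof:** The upper bound is Theorem 3. The lower bound follows from Theorem 1 and $m^\circ\ge m^*$, since $H>100$ gives $H-9\sqrt H\ge H/10$ and $\log H\le H/20$.

Q.E.D.

Repetitions thus change the logarithm of the number of rows by at most a constant factor in this range. We do not know whether the exact exponent $1+1/\epsilon$ can be attained without them.

## References

1. A. Andoni, "High Frequency Moments via Max-Stability," *Proceedings of ICASSP*, 2017.

2. C. E. Blair and R. G. Jeroslow, "Lagrange Dual Problems with Linear Constraints on the Multipliers," Management Sciences Research Report no. 419, Carnegie-Mellon University, June 1978.

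3. S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

4. K. L. Clarkson and P. W. Shor, "Applications of Random Sampling in Computational Geometry, II," *Discrete and Computational Geometry*, vol. 4, 1989, pp. 387-421.

5. S. S. Dey and J. Xu, "Random Projection with Linear Equalities and Inequalities," arXiv:2610.09324, 2026.

6. M. E. Dyer, A. M. Frieze, and C. J. H. McDiarmid, "On Linear Programs with Random Costs," *Mathematical Programming*, vol. 35, 1986, pp. 3-16.

7. Y. Li, D. P. Woodruff, and T. Yasuda, "Exponentially Improved Dimensionality Reduction for $\ell_1$: Subspace Embeddings and Independence Testing," *Proceedings of COLT*, 2021; arXiv:2104.12946.

8. A. Munteanu, S. Omlor, and D. P. Woodruff, "Almost Linear Constant-Factor Sketching for $\ell_1$ and Logistic Regression," *Proceedings of ICLR*, 2023; arXiv:2304.00051.

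9. R. T. Rockafellar, *Convex Analysis*, Princeton University Press, 1970.

10. K. Vu, P.-L. Poirion, and L. Liberti, "Random Projections for Linear Programming," *Mathematics of Operations Research*, vol. 43, 2018; arXiv:1706.02768.

11. R. Wang and D. P. Woodruff, "Tight Bounds for $\ell_p$ Oblivious Subspace Embeddings," *Proceedings of SODA*, 2019; arXiv:1801.04414.

12. D. P. Woodruff and Q. Zhang, "Subspace Embeddings and $\ell_p$-Regression Using Exponential Random Variables," *Proceedings of COLT*, 2013.
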